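\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sP}{\mathfrak{P}}
\newcommand{\sQ}{\mathfrak{Q}}
\newcommand{\ch}{\mathfrak{W}}
\newcommand{\res}{\boldsymbol{\rho}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title{Classical-Quantum Arbitrarily Varying Wiretap Channel:\\
Hidden Correlation and Super-Activation of Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the resources which protect a channel against jamming can themselves be super-activated. There is a sequence of bipartite quantum states, one for each block length, with the following property. On every finite arbitrarily varying classical-quantum wiretap channel without feedback, one copy of the state leaves the secrecy capacity at its deterministic value, and two copies raise it to its randomness-assisted value. Here the jammer has no access to the states, and the eavesdropper learns the result of the sender's measurement. Our states are asymptotically indistinguishable from product states by local measurements and communication from the sender to the receiver. Two sequences of this kind cannot activate each other if one of them is separable.

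We also determine which sequences of states replace shared randomness on all such channels: those which can be told from the product of their marginals, with vanishing error, after $o(n)$ bits of forward communication.

The construction rests on a norm bound for Pauli operators with random commutation relations. This bound also yields multi-qubit Pauli channels whose minimum output entropy violates additivity by almost one bit.
\end{abstract}

\tableofcontents

\section{Introduction}

A communication link can be attacked by listening to it and by disturbing it. Against a jammer, the legal parties have a cheap defense, which is to share a little correlation before the transmission starts. In this paper we ask which correlations serve this purpose. We find that in quantum theory the answer is not stable under taking two copies.

The standard model of jamming is the arbitrarily varying channel of Blackwell, Breiman, and Thomasian \cite{BBT}. The jammer knows the code and selects a channel state for every symbol. Ahlswede proved that the deterministic capacity is either zero or equal to the randomness-assisted capacity \cite{Ahl}. By the work of Ericson \cite{Eri} and of Csisz\'ar and Narayan \cite{CN}, it is zero exactly when the channel is symmetrizable, that is, when the jammer can pose as a second sender. The classical-quantum case is treated in \cite{AB}. Perfect shared randomness is more than is needed. Ahlswede and Cai showed that independent samples of any fixed correlated source restore the full capacity \cite{AC}, and Boche and N\"otzel carried this over to quantum channels \cite{BN}.

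An eavesdropper was added to the classical-quantum model in \cite{BC}. Our starting point is the paper of Boche, Cai, Deppe, and N\"otzel \cite{BCDN}. They proved the Ahlswede dichotomy for the secrecy capacity and showed that a fixed correlated source is as good as shared randomness, even if the eavesdropper observes it. They also gave two channels of zero secrecy capacity whose product has positive secrecy capacity. A multi-letter capacity formula followed in \cite{BCDN2}. Later work considers correlation against a jammer who knows the codeword \cite{BCC}, and entangled states that are distributed while the jammer is active \cite{NS}.

In this theory, super-activation has been a property of channels. The example in \cite{BCDN} has commuting outputs, and the effect already occurs for classical arbitrarily varying wiretap channels (cf.\ \cite{NWB}). For quantum channels without a jammer, super-activation is known for the quantum capacity \cite{SY} and, since recently, for the private capacity \cite{ZW,UHE}. The resources appear to behave more simply, since by \cite{AC,BN,BCDN} every fixed correlation is useful when it is repeated often enough. These results do not say what one given shared state is worth.

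We therefore allow an arbitrary bipartite state $\rho_n$ at block length $n$. As in \cite{BCDN}, the channel is finite, there is no feedback, the jammer has no access to the resource, and the eavesdropper learns what the sender obtains from it. We prove three results.

The first is a criterion (Theorem \ref{criterion}). The sequence $(\rho_n)$ replaces shared randomness on every channel if and only if the receiver can distinguish $\rho_n$ from the product of its marginals, with vanishing error, after getting $o(n)$ bits from the sender. For classical sources this task is the test against independence of Ahlswede and Csisz\'ar \cite{ACs}.

The second is our main result, the super-activation of resources (Theorem \ref{super}). There is a sequence $(\rho_n)$ which improves the secrecy capacity of no channel, while $(\rho_n\otimes\rho_n)$ gives the randomness-assisted secrecy capacity on every channel. Behind it stands a statement about states alone (Theorem \ref{hidden}). For every $\epsilon>0$ there is a state $\rho$ such that each outcome of each measurement of the sender leaves the receiver's system $\epsilon$-close to maximally mixed. Yet one measurement on two copies always confines the receiver's systems to an $\epsilon$-fraction of their Hilbert space. Activation of this kind needs entanglement in both factors (Proposition \ref{separable}).

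The third is a by-product (Theorem \ref{pauli}). The minimum output entropy, and hence the Holevo capacity, is not additive for multi-qubit Pauli channels. Hastings disproved additivity for general channels \cite{Has}. For the additivity problem in the Weyl-covariant class, which contains the Pauli channels, see \cite{FH}. We are not aware of an earlier counterexample in this class.

The closest relatives of our states come from quantum data hiding \cite{DLT}. In particular, Hayden, Leung, Shor, and Winter used randomizing maps to construct strongly correlated states that look like product states to local observers \cite{HLSW}. A hidden \emph{bit} is easily made readable from two copies, by attaching an amount of pure entanglement that suffices for teleportation only when it is doubled. This device is not available to us, because pure entanglement is itself a visible correlation.

Our proofs use several known ideas. The coding scheme combines list decoding \cite{Hug} with a short tag that singles out the correct entry of the list, as in \cite{Lan}. The two-copy measurement uses the fact that the operators $u\otimes u$ commute when $u$ ranges over the Pauli operators (cf.\ \cite{HKP}). It plays the role of the maximally entangled input in \cite{HW,Has}, but it succeeds with certainty. For one copy we need a weak form of Haagerup's inequality, which Collins applied to additivity in the case of free unitaries \cite{Col}. Speicher showed that random commutation signs produce free behavior at the level of moments \cite{Spe}. The main work is to obtain from such cancellations a bound on the operator norm that holds for all coefficients at once.

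\medskip

Section \ref{defs} contains the definitions. The criterion is proved in Section \ref{seccrit}, and the states are constructed in Section \ref{sechidden}. In Section \ref{secappl} we deduce super-activation and the other consequences. Section \ref{secconcl} discusses the results and their limits.

\section{Communication Scenario and Shared States}\label{defs}

\subsection{Basic Definitions}

All Hilbert spaces are finite-dimensional, all measurements have finitely many outcomes, and $\log$ has base $2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. For vectors, $\|\cdot\|_p$ is the $\ell_p$ norm. The normalized trace is denoted by $\tau$, the von Neumann entropy by $S$, and $\{1,\ldots,m\}$ by $[m]$. For states $\sigma_1,\ldots,\sigma_J$ we set
\[
\chi(\sigma_1,\ldots,\sigma_J):=S\Bigl(\frac1J\sum_j\sigma_j\Bigr)-\frac1J\sum_jS(\sigma_j).
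\]
This Holevo quantity is jointly convex in its arguments.

\begin{definition}
Let $\bA$ and $\theta$ be finite sets. An \emph{arbitrarily varying classical-quantum wiretap channel} $\ch=\{(W_t,V_t):t\in\theta\}$ assigns to each input $a\in\bA$ and each channel state $t\in\theta$ a state $W_t(a)$ on the receiver's space $H$ and a state $V_t(a)$ on the eavesdropper's space $H'$. We put $W_{t^n}(a^n):=\bigotimes_iW_{t_i}(a_i)$, define $V_{t^n}$ in the same way, and extend both linearly to distributions on $\bA^n$.
\end{definition}

Except in Section \ref{secpauli}, ``channel'' means a channel of this kind.

Let $\rho$ be a state of two systems $\sP$ and $\sQ$, held by the sender and the receiver, with marginals $\rho_\sP$ and $\rho_\sQ$. A measurement $\{M_x\}$ on $\sP$ produces probabilities $p_x$ and conditional states $\beta_x$ on $\sQ$, given by
\[
p_x\beta_x=\tr_\sP[(M_x\otimes\id)\rho].
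\]
They satisfy $\sum_xp_x\beta_x=\rho_\sQ$.

\begin{definition}
The \emph{visibility} of $\rho$ with $K$ outcomes is
\[
\alpha(\rho,K):=\max\ \frac12\sum_xp_x\|\beta_x-\rho_\sQ\|_1\in[0,1],
\]
where the maximum is over all measurements on $\sP$ with at most $K$ outcomes. We put $\alpha(\rho):=\sup_K\alpha(\rho,K)$.
\end{definition}

Equivalently, $\alpha(\rho,K)$ is the largest value of $\tr[T(\rho-\rho_\sP\otimes\rho_\sQ)]$ over the \emph{forward tests} $T=\sum_{x=1}^KM_x\otimes T_x$ with $0\le T_x\le\id$.

\subsection{Code Concepts and Resources}

\begin{definition}
A \emph{resource} is a sequence $\res=(\rho_n)$ of bipartite states, whose dimensions may depend on $n$. The product of two resources is taken term by term.

A \emph{$\res$-assisted $(n,J)$ code} consists of a measurement $\{M_x\}$ on the sender's part of $\rho_n$, distributions $E_x(\cdot|j)$ on $\bA^n$ for $j\in[J]$, and a measurement $\{D_j\}_{j\in[J]}$ on the receiver's part of $\rho_n$ together with $H^{\otimes n}$. Its error and its leakage at $t^n\in\theta^n$ are
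\begin{align*}
P_e(t^n)&:=1-\frac1J\sum_{j,x}p_x\tr\bigl[\bigl(\beta_x\otimes W_{t^n}(E_x(\cdot|j))\bigr)D_j\bigr],\\
\Lambda(t^n)&:=\sum_xp_x\,\chi\bigl(V_{t^n}(E_x(\cdot|1)),\ldots,V_{t^n}(E_x(\cdot|J))\bigr).
\end{align*}
\end{definition}

\begin{remark}
The leakage is conditioned on $x$, so the eavesdropper knows the sender's result.\end{remark}

A \emph{deterministic} code is an assisted code with one-dimensional $\sP$ and $\sQ$. As in \cite{BCDN}, its encoder may be stochastic. A \emph{randomness-assisted} code is a probability distribution on deterministic codes. Its error and leakage at $t^n$ are the averages under this distribution.

\begin{definition}
A rate $R$ is achievable for a class of codes if the class contains $(n,J_n)$ codes with $\liminf\frac1n\log J_n\ge R$, $\max_{t^n}P_e(t^n)\to0$, and $\max_{t^n}\Lambda(t^n)\to0$. The suprema of the achievable rates for deterministic, $\res$-assisted, and randomness-assisted codes are the secrecy capacities $C_s(\ch)$, $C_s(\ch;\res)$, and $C_s(\ch;r)$.
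\end{definition}

With shared randomness, the legal parties can sample $x$ together, and the receiver can prepare $\beta_x$ himself. Hence
\begin{equation}\label{sandwich}
C_s(\ch)\le C_s(\ch;\res)\le C_s(\ch;r).
\end{equation}

\begin{definition}
A resource $\res$ is \emph{useless} if $C_s(\ch;\res)=C_s(\ch)$ for every channel $\ch$. It is \emph{universal} if $C_s(\ch;\res)=C_s(\ch;r)$ for every channel $\ch$.
\end{definition}

\section{Secrecy Capacity with an Arbitrary Resource}\label{seccrit}

In this section we reduce the question of whether a resource is universal to a question about its visibility.

\begin{theorem}\label{criterion}
Let $\res=(\rho_n)$ be a resource.
\begin{enumerate}
\item $\res$ is universal if and only if there are integers $K_n$ with $\log K_n=o(n)$ and $\alpha(\rho_n,K_n)\to1$.
\item If $\alpha(\rho_n)\to0$, then $\res$ is useless.
\end{enumerate}
\end{theorem}

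\subsection{List codes whose false entries depend only on the jammer}

Call $\{W_t\}$ \emph{degenerate} if some convex combination of the $W_t$ has an output that does not depend on the input. In that case a jammer who draws independent channel states can force the error $1-1/J$, and all three capacities vanish.

\begin{lemma}\label{list}
If $\{W_t\}$ is not degenerate, there are constants $c>0$ and $L$ and a sequence $\lambda_\mu\to0$ with the following property. For each large $\mu$ and each set $\mathcal I$ with $|\mathcal I|\le2^{c\mu}$, there are a stochastic encoder from $\mathcal I$ to $\bA^\mu$, a measurement on $H^{\otimes\mu}$ whose outcome is a list $\mathcal L\subset\mathcal I$, and sets $\mathcal L(t^\mu)\subset\mathcal I$ of size at most $L$, such that
\begin{equation}\label{listevent}
i\in\mathcal L\subset\{i\}\cup\mathcal L(t^\mu)
\end{equation}
holds with probability at least $1-\lambda_\mu$, for every transmitted $i$ and every $t^\mu$.
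\end{lemma}

\begin{proof}
Measure each output with a fixed informationally complete measurement. This gives stochastic matrices $w_t(b|a)$. Their convex hull does not meet the linear space of matrices that are constant in $a$. By separation there are $\kappa>0$ and a function $\ell$ with $|\ell|\le1$ such that
\[
\sum_a\ell(a,b)=0\quad\text{for all }b,\qquad
\frac1{|\bA|}\sum_{a,b}w_t(b|a)\ell(a,b)\ge2\kappa\quad\text{for all }t.
\]
Say that $b^\mu$ \emph{accepts} $a^\mu$ if $\sum_\nu\ell(a_\nu,b_\nu)\ge\kappa\mu$, and put $\eta:=e^{-\kappa^2\mu/2}$. By Hoeffding's inequality, a fixed output accepts a uniformly random word with probability at most $\eta$. Also, under any $t^\mu$, a uniformly random word is rejected by its own output with probability at most $\eta$.

Call a word \emph{heavy} for $t^\mu$ if the output of a uniformly random input accepts it with probability greater than $\sqrt\eta$. By Markov's inequality, the fraction of heavy words is at most $\sqrt\eta$.

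Draw $\mu^2$ independent uniform codewords for each $i\in\mathcal I$. With $c:=\kappa^2/8$ and $\mu$ large, the total number $N$ of codewords satisfies $N\sqrt\eta\le\eta^{1/4}$. The encoder sends one of the codewords of $i$ at random. The list $\mathcal L$ consists of the indices that have an accepted codeword, and $\mathcal L(t^\mu)$ consists of those that have a heavy codeword. The probability that some $t^\mu$ has at least $L$ heavy codewords is at most $|\theta|^\mu\eta^{L/4}$. This tends to zero for a suitable constant $L$.

Fix $i$ and $t^\mu$, and condition on the codewords of all other indices. For an input word, call it a failure if the output rejects this word or accepts a non-heavy codeword of another index. Without a failure, \eqref{listevent} holds. The failure probabilities of the $\mu^2$ codewords of $i$ are independent random variables in $[0,1]$, with mean at most $\eta+N\sqrt\eta$. Their average therefore exceeds $\lambda_\mu:=\eta+\eta^{1/4}+\mu^{-1/4}$ with probability at most $e^{-2\mu^{3/2}}$. A union bound over $i$ and $t^\mu$ finishes the proof.
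\end{proof}

\subsection{Proof of Theorem \ref{criterion}.1: sufficiency}

We may assume that $\{W_t\}$ is not degenerate. Let $\mu:=\lceil c^{-1}\log(n^4K_n)\rceil=o(n)$. Following \cite{Ahl,BCDN}, we use a prefix of length $\mu$ to tell the receiver which code is used on the other $n-\mu$ symbols.

Take randomness-assisted codes of length $n-\mu$ at an achievable rate, and draw $n^4$ deterministic codes $\mathcal C^\gamma$ independently from the given distribution. Errors lie in $[0,1]$ and leakages in $[0,n\log\dim H']$. For a fixed sequence of channel states, an empirical average thus exceeds its mean by $n^{-1/4}$ with probability $e^{-\Omega(n^{3/2})}$. So we can fix codes $\mathcal C^\gamma$, $\gamma\in[n^4]$, whose average error and average leakage tend to zero uniformly in the channel states.

Let $\sum_xM_x\otimes T_x$ be a forward test attaining $\alpha(\rho_n,K_n)=:1-\delta$. Then $\sum_xp_x\tr[(\id-T_x)\beta_x]\le\delta$ and $\sum_xp_x\tr[T_x\rho_\sQ]\le\delta$. Replace $T_x$ by $0$ whenever $\tr[T_x\rho_\sQ]>\sqrt\delta$. By Markov's inequality we then have
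\begin{equation}\label{tests}
\sum_xp_x\tr[(\id-T_x)\beta_x]\le2\sqrt\delta,\qquad \max_x\tr[T_x\rho_\sQ]\le\sqrt\delta.
\end{equation}

The sender measures $x$ and chooses $\gamma$ uniformly. He sends the pair $(\gamma,x)$ with the list code of Lemma \ref{list}, and then the message with $\mathcal C^\gamma$. The receiver obtains a list $\mathcal L$ of pairs. He selects one of them by measuring $\sQ$ with the square-root measurement of the operators $T_{x'}$, $(\gamma',x')\in\mathcal L$, and decodes with the selected code.

The Hayashi--Nagaoka inequality \cite{HN} states that, for $0\le T\le\id$ and $T'\ge0$,
\[
\id-(T+T')^{-1/2}T(T+T')^{-1/2}\le2(\id-T)+4T'.
\]
The set $\mathcal L(t^\mu)$ does not depend on $(\gamma,x)$. Therefore the selection is wrong with probability at most
\begin{equation}\label{select}
\lambda_\mu+2\sum_xp_x\tr[(\id-T_x)\beta_x]
+4\sum_{(\gamma',x')\in\mathcal L(t^\mu)}\ \sum_xp_x\tr[T_{x'}\beta_x].
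\end{equation}
Since $\sum_xp_x\beta_x=\rho_\sQ$, \eqref{tests} bounds this by $\lambda_\mu+4(L+1)\sqrt\delta$, which tends to zero. The total error is at most this quantity plus the average error of the $\mathcal C^\gamma$.

For fixed $(\gamma,x)$, the eavesdropper's prefix is a tensor factor that does not depend on the message. By convexity of $\chi$, the leakage is at most the average leakage of the $\mathcal C^\gamma$. As $\mu=o(n)$, no rate is lost. Together with \eqref{sandwich}, this shows that $\res$ is universal.\qed

\subsection{Proof of Theorem \ref{criterion}.1: necessity}

Fix $0<p<1/2$ and let $\bA=\theta=\{0,1\}$. The receiver obtains the integer $a+t$ with probability $p$, and an erasure symbol otherwise. The eavesdropper's output is constant. This classical channel is not degenerate, so $C_s(\ch;r)>0$ by \cite{BBT}. A universal resource thus gives codes with $J\ge n$ messages and worst-case error $\lambda\to0$.

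Let the jammer simulate the sender independently, including a uniform message, and use the resulting word as $t^n$. The set of unerased positions has size at most $2pn$ with probability at least $1/2$. We can therefore fix such a set $U$, conditioned on which the error is at most $2\lambda$.

Divide the messages into $n$ classes, each of probability at most $2/n$. Let $z$ consist of the class of the message and the restriction of the sent word to $U$. Then $z$ is the outcome of a measurement on $\sP$ with at most $n2^{2pn}$ outcomes. Denote its probabilities and conditional states by $p_z$ and $\beta_z$. The jammer has an independent variable $z'$ with the same distribution.

We use the affinity $F(\beta,\beta'):=\tr[\sqrt\beta\sqrt{\beta'}]$, which satisfies \cite{Hol}
\begin{equation}\label{affinity}
\tfrac12F(\beta,\beta')^2\le1-\tfrac12\|\beta-\beta'\|_1\le F(\beta,\beta').
\end{equation}
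Exchanging $z$ and $z'$ does not change the channel output. If their classes differ, the conditional errors for $(z,z')$ and $(z',z)$ hence add up to at least $1-\frac12\|\beta_z-\beta_{z'}\|_1$. Summing over all ordered pairs with different classes, we get $\sum p_zp_{z'}F(\beta_z,\beta_{z'})^2\le8\lambda$. The classes agree with probability at most $2/n$. For $Q:=\sum_zp_z\sqrt{\beta_z}$ it follows that
\[
\tr Q^2=\sum_{z,z'}p_zp_{z'}F(\beta_z,\beta_{z'})\le\sqrt{8\lambda}+\frac2n.
\]
By \eqref{affinity} and the Cauchy--Schwarz inequality,
\[
1-\alpha(\rho_n,\lfloor n2^{2pn}\rfloor)\le\tr[Q\sqrt{\rho_\sQ}]\le(\tr Q^2)^{1/2}\to0.
\]
This holds for every fixed $p$. Letting $p$ tend to zero slowly enough gives the required $K_n$.\qed

\subsection{Proof of Theorem \ref{criterion}.2}

Given an assisted code, define a deterministic code by
\[
E(\cdot|j):=\sum_xp_xE_x(\cdot|j),\qquad D_j':=\tr_\sQ[(\rho_\sQ\otimes\id)D_j].
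\]
In the formula for the error this replaces each $\beta_x$ by $\rho_\sQ$, so the error grows by at most $\alpha(\rho_n)$. By convexity, the leakage does not grow. Hence $C_s(\ch;\res)\le C_s(\ch)$.\qed

\section{Hidden Correlation That Two Copies Reveal}\label{sechidden}

In view of Theorem \ref{criterion}, we look for a state whose visibility is close to $0$ for one copy and close to $1$ for two copies.

\begin{definition}
A state $\rho$ with maximally mixed marginals is \emph{$\epsilon$-hidden} if, for all $M\ge0$ on $\sP$,
\[
\bigl\|\tr_\sP[(M\otimes\id)(\rho-\rho_\sP\otimes\rho_\sQ)]\bigr\|_1\le\epsilon\,\tau(M).
\]
\end{definition}

This says that $\|\beta_x-\rho_\sQ\|_1\le\epsilon$ for every outcome of every measurement. In particular, $\alpha(\rho)\le\epsilon/2$.

\begin{theorem}\label{hidden}
For every $\epsilon>0$ there is a state $\rho$ with maximally mixed marginals and the following properties.
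\begin{enumerate}
\item $\rho$ is $\epsilon$-hidden.
\item There is a projective measurement on the sender's part of $\rho\otimes\rho$ such that, for every outcome $z$, the receiver's state is supported on a projection $\Pi_z$ with $\tau(\Pi_z)\le\epsilon$.
\end{enumerate}
In particular, $\alpha(\rho)\le\epsilon/2$ and $\alpha(\rho\otimes\rho)\ge1-\epsilon$.
\end{theorem}

The proof takes up the rest of this section.

\subsection{Pauli operators with prescribed commutation signs}

Let $\omega$ be a symmetric $m\times m$ matrix of signs with $\omega_{jj}=1$. On $m$ qubits define
\[
u_j:=X_j\prod_{l<j:\ \omega_{jl}=-1}Z_l,\qquad j\in[m],
\]
where $X_j$ and $Z_j$ are the Pauli matrices on qubit $j$. The $u_j$ are real and symmetric, and
\[
u_j^2=\id,\qquad u_ju_l=\omega_{jl}u_lu_j.
\]
For $I\subset[m]$, let $v_I$ be the product of the $u_j$, $j\in I$, multiplied by a phase that makes it Hermitian. Then $\tau(v_Iv_{I'})=\delta_{II'}$ and
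\[
v_Iv_{I'}=\Omega_{II'}v_{I'}v_I,\qquad\Omega_{II'}:=\prod_{j\in I,\ l\in I'}\omega_{jl}.
\]
For a family $\mathcal F$ of subsets of $[m]$, we write $\Omega_{\mathcal F}$ for the matrix $(\Omega_{II'})_{I,I'\in\mathcal F}$.

For a Hermitian $m\times m$ matrix $y$ with zero diagonal, define the Hermitian operator
\[
h(y):=\sum_{j,l}y_{jl}u_ju_l.
\]
All parameters will depend on one large integer $d$:
\begin{equation}\label{param}
k:=2^{d^3},\qquad q:=kd^2,\qquad m:=2^{kd^4},\qquad s:=m^{1/8}.
\end{equation}

\begin{proposition}\label{norm}
For every sufficiently large $d$ there is a sign matrix $\omega$ such that, for all Hermitian $y$ with zero diagonal:
\begin{enumerate}
\item $\|h(y)\|\le k^{-1/3}m$, provided that every row of $y$ has $\ell_2$ norm at most $1$;
\item $\|h(y)\|\le k\sqrt m\,\|y\|_2$.
\end{enumerate}
\end{proposition}

The point of part 1 is that the bound is $o(m)$. If the $u_j$ all commute, or all anticommute, a matrix $y$ supported on a perfect matching already gives the norm $m$. Part 2 is needed only in Section \ref{secpauli}.

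We start with a spectral version of the known bound by the Lov\'asz theta function (cf.\ \cite{HO}).

\begin{lemma}\label{theta}
For real coefficients $c_I$ we have $\|\sum_{I\in\mathcal F}c_Iv_I\|^2\le\|\Omega_{\mathcal F}\|\sum_Ic_I^2$.
\end{lemma}

\begin{proof}
Let $\psi$ be a unit vector and $R_{II'}:=c_Ic_{I'}\operatorname{Re}\langle v_I\psi,v_{I'}\psi\rangle$. The matrix $R$ is positive semi-definite with trace $\sum_Ic_I^2$, and $R_{II'}=0$ whenever $\Omega_{II'}=-1$. Hence
\[
\Bigl\|\sum_Ic_Iv_I\psi\Bigr\|_2^2=\sum_{I,I'}R_{II'}=\tr[\Omega_{\mathcal F}R]\le\|\Omega_{\mathcal F}\|\tr R.\qedhere
\]
\end{proof}

Applied to $h(y)$ itself, this lemma is too weak. We will apply it to $h(y)^k$, where the random signs cause enough cancellation.

\subsection{The choice of the signs}

\begin{lemma}\label{signs}
For every sufficiently large $d$ there is a sign matrix $\omega$ with the following properties.
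\begin{enumerate}
\item[(a)] $|\sum_{j,l}f_j\omega_{jl}g_l|\le s^{-1/4}$ for all $f,g\in\mathbb C^m$ with $\|f\|_1,\|g\|_1\le1$ and $\|f\|_\infty,\|g\|_\infty\le1/s$.
\item[(b)] $\|\Omega_{\mathcal M}\|\le m^{5/8}$ for every matching $\mathcal M$, that is, for every family of disjoint two-element subsets of $[m]$.
\item[(c)] $\|\Omega_{\mathcal F}\|^{1/k}\le3\cdot4^{d^2}m/k$ for the family $\mathcal F$ of all subsets of size at most $2k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $\omega_{jl}$, $j<l$, independently and uniformly. We show that each property holds with probability tending to one as $d\to\infty$.

(a) This is the usual argument that a random matrix is a two-source extractor \cite{CG}. The real vectors satisfying the constraints form a polytope. Its at most $(2m)^s$ vertices have $s$ entries $\pm1/s$ and are zero elsewhere. For two vertices,
\[
\sum_{j,l}f_j\omega_{jl}g_l=\sum_jf_jg_j+\sum_{j<l}\omega_{jl}(f_jg_l+f_lg_j).
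\]
The first sum has modulus at most $1/s$. The squares of the coefficients in the second sum add up to at most $2/s^2$, so its modulus exceeds $s^{-1/3}$ with probability at most $2e^{-s^{4/3}/4}$. Since $\log m=8\log s$, a union bound gives the estimate $2s^{-1/3}$ for all pairs of vertices, and hence for all real $f,g$. Splitting into real and imaginary parts gives $8s^{-1/3}\le s^{-1/4}$.

(b) For a fixed matching, $\Omega_{\mathcal M}$ has ones on the diagonal and independent uniform signs above it. For a real unit vector $f$, the probability that $|f^T(\Omega_{\mathcal M}-\id)f|>m^{5/8}/4$ is at most $2e^{-m^{5/4}/64}$. The norm of $\Omega_{\mathcal M}-\id$ is at most twice the maximum of this expression over a $1/4$-net of the sphere. There is such a net with at most $9^m$ points, and there are at most $m^m$ matchings. A union bound gives $\|\Omega_{\mathcal M}\|\le1+m^{5/8}/2$ for all $\mathcal M$.

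(c) Let $N:=|\mathcal F|$, so that $N\le(em/2k)^{2k}\le m^{2k}$. We have
\[
\tr\Omega_{\mathcal F}^{2q}=\sum_{I_1,\ldots,I_{2q}\in\mathcal F}\ \prod_{i=1}^{2q}\Omega_{I_iI_{i+1}},
\]
with indices modulo $2q$. For a given tuple, define $\xi_j\in\mathbb F_2^{2q}$ by letting $\xi_j(i)=1$ exactly when $j\in I_i$. Modulo $2$, the exponent of $\omega_{jl}$, $j<l$, in the product is
\[
B(\xi_j,\xi_l):=\sum_i\xi_j(i)\bigl(\xi_l(i-1)+\xi_l(i+1)\bigr).
\]
The bilinear form $B$ is alternating. So the product has expectation $1$ if $B$ vanishes on the span of the $\xi_j$, and expectation $0$ otherwise.

The radical of $B$ consists of the sequences of period two and has dimension $2$. A subspace on which $B$ vanishes therefore has dimension at most $2+(2q-2)/2=q+1$. Row rank equals column rank, so in a contributing tuple the indicator vectors of $I_1,\ldots,I_{2q}$ span a subspace of $\mathbb F_2^m$ of dimension at most $q+1$. Such a tuple is specified by $q+1$ members of $\mathcal F$ and $2q(q+1)$ binary coefficients. Thus
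\[
\mathbb E\tr\Omega_{\mathcal F}^{2q}\le N^{q+1}2^{2q(q+1)}.
\]
By Markov's inequality, $\|\Omega_{\mathcal F}\|\le2^{q+2}N^{1/2+1/(2q)}$ with probability at least $1-2^{-2q}$. In that case \eqref{param} gives
\[
\|\Omega_{\mathcal F}\|^{1/k}\le2^{d^2+1}\cdot\frac{em}{2k}\cdot m^{1/q}=e\,4^{d^2}\frac mk.\qedhere
\]
\end{proof}

\subsection{A bound on the moments}

From now on $\omega$ is as in Lemma \ref{signs}.

\begin{lemma}\label{moments}
Let $d$ be sufficiently large, and let $y$ be Hermitian with zero diagonal.
\begin{enumerate}
\item If every row of $y$ has $\ell_2$ norm at most $1$ and all entries satisfy $|y_{jl}|^2\le1/s$, then $\tau(h(y)^{2k})\le(65m)^k$.
\item In any case, $\tau(h(y)^{2k})\le(4k)^{2k}\|y\|_2^{2k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We expand
\begin{equation}\label{expansion}
\tau(h(y)^{2k})=\sum_{j_1,\ldots,j_{4k}}\ \prod_{\nu=1}^{2k}y_{j_{2\nu-1}j_{2\nu}}\ \tau(u_{j_1}\cdots u_{j_{4k}}).
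\end{equation}
The trace is $\pm1$ if every index occurs an even number of times, and $0$ otherwise.

Let $\pi$ be a partition of $[4k]$ into $2k$ pairs, which we call chords. There are at most $(4k)^{2k}$ such pairings. Two chords \emph{cross} if their endpoints alternate. A \emph{labeling} $x$ assigns an index $x_a\in[m]$ to each chord $a$. It defines a word $j_1\ldots j_{4k}$, and we write $w_\pi(x)$ for the corresponding product of entries of $y$.

Every word with nonzero trace arises in this way. A word in which every occurring index occurs exactly twice arises from a unique pairing with a unique injective labeling. Its trace is the product of $\omega_{x_ax_b}$ over all crossing pairs $\{a,b\}$, by the commutation relations.

Let $\Gamma_\pi$ be the multigraph whose vertices are the chords and whose $\nu$-th edge joins the chords containing $2\nu-1$ and $2\nu$. It is a union of cycles with $2k$ edges in total, and $w_\pi(x)$ has one factor for each edge. Pairings for which $\Gamma_\pi$ has a loop have weight zero, and we discard them.

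Let $\hat y$ be the matrix with entries $|y_{jl}|$. In $\sum_x|w_\pi(x)|$, a cycle of length $\ell\ge2$ contributes the factor $\tr\hat y^\ell\le\|y\|_2^\ell$. This proves part 2. We now make the assumptions of part 1.

\emph{Step 1: sums of absolute values.} Delete from $\Gamma_\pi$ any $p\ge0$ pairwise non-adjacent vertices together with their edges. We claim that
\begin{equation}\label{delete}
\sum_{\text{labelings of the remaining vertices}}\ \ \prod_{\text{remaining edges }ab}\hat y_{x_ax_b}\le m^k.
\end{equation}
The remaining graph has $2k-2p$ edges and consists of cycles and exactly $p$ paths, where an isolated vertex counts as a path. A cycle with $\ell$ edges contributes at most $\|y\|_2^\ell\le m^{\ell/2}$. A path with $\ell$ edges contributes at most $m^{1+\ell/2}$, because the row sums of $\hat y$ are at most $\sqrt m$. Multiplying these bounds gives \eqref{delete}.

\emph{Step 2: repeated labels.} Consider the labelings with $x_a=x_b$ for two given chords $a\ne b$. The label $x_b$ is determined by the others, and the two edges at $b$ contribute at most $1/s$. By \eqref{delete}, the total absolute weight of these labelings is at most $m^k/s$. There are at most $2k^2$ pairs of chords. Define
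\[
Z_\pi:=\sum_{\text{all }x}w_\pi(x)\prod_{\{a,b\}\text{ crossing}}\omega_{x_ax_b}.
\]
The sum $\sum_\pi Z_\pi$ and the expansion \eqref{expansion} differ only in terms that come from non-injective labelings. Therefore
\begin{equation}\label{repeat}
\Bigl|\tau(h(y)^{2k})-\sum_\pi Z_\pi\Bigr|\le(4k)^{2k}\,\frac{4k^2}s\,m^k.
\end{equation}

\emph{Step 3: pairings that cancel.} Suppose that $\pi$ has two crossing chords $a,b$ which are not adjacent in $\Gamma_\pi$. Fix all other labels. The only factor in $Z_\pi$ that depends on both $x_a$ and $x_b$ is $\omega_{x_ax_b}$. Collect the other factors depending on $x_a$ in $f(x_a)$, and those depending on $x_b$ in $g(x_b)$.

Each of $|f|$ and $|g|$ is the entrywise product of two rows of $\hat y$. So it has $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/s$. By Lemma \ref{signs}(a), the sum over $x_a$ and $x_b$ has modulus at most $s^{-1/4}$. Summing over the other labels with \eqref{delete}, we get $|Z_\pi|\le s^{-1/4}m^k$.

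\emph{Step 4: the remaining pairings.} In a remaining pairing, any two crossing chords have endpoints at positions $2\nu-1$ and $2\nu$ for some $\nu$. Exchanging these two neighboring endpoints removes this crossing and changes no other. Different crossing pairs use different $\nu$. Hence $\pi$ is obtained from a non-crossing pairing by making the exchange at some subset of the $2k$ values of $\nu$.

The number of non-crossing pairings of $[4k]$ is a Catalan number, which is at most $4^{2k}$. So at most $2^{2k}4^{2k}=64^k$ pairings remain. Each of them has $|Z_\pi|\le m^k$ by \eqref{delete}.

Combining \eqref{repeat} with Steps 3 and 4, we obtain
\[
\tau(h(y)^{2k})\le m^k\Bigl[64^k+(4k)^{2k}\Bigl(s^{-1/4}+\frac{4k^2}s\Bigr)\Bigr].
\]
Here $(4k)^{2k}=2^{2k(d^3+2)}$ and $s^{1/4}=2^{kd^4/32}$. For large $d$ the second term in the bracket is at most $1$, and part 1 follows.
\end{proof}

\subsection{Proof of Proposition \ref{norm}}

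The Hermitian operator $h(y)^k$ is a real linear combination of the $v_I$ with $|I|\le2k$. The squares of its coefficients add up to $\tau(h(y)^{2k})$. Lemma \ref{theta} and Lemma \ref{signs}(c) give
\begin{equation}\label{key}
\|h(y)\|^2\le3\cdot4^{d^2}\,\frac mk\,\tau(h(y)^{2k})^{1/k}.
\end{equation}
With Lemma \ref{moments}.2 we get $\|h(y)\|^2\le48\cdot4^{d^2}km\|y\|_2^2$. Since $48\cdot4^{d^2}\le k$ for large $d$, this proves part 2.

For part 1, write $y=y'+y''$, where $y'$ contains the entries with $|y_{jl}|^2\le1/s$ and $y''$ the others. By \eqref{key} and Lemma \ref{moments}.1,
\[
\|h(y')\|\le14\cdot2^{d^2}k^{-1/2}m.
\]
The support of $y''$ is a graph of maximal degree at most $s$, so its edges can be partitioned into at most $2s$ matchings. The part of $h(y'')$ belonging to one matching $\mathcal M$ has the form $\sum_{I\in\mathcal M}c_Iv_I$ with real $c_I$ and $|c_I|\le2$. By Lemma \ref{theta} and Lemma \ref{signs}(b), its norm is at most $(m^{5/8}\cdot2m)^{1/2}$. Hence $\|h(y'')\|\le3m^{15/16}$.

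By \eqref{param}, both bounds are at most $\frac12k^{-1/3}m$ for large $d$.\qed

\subsection{One copy and two copies}

For a state $\sigma$ on the $m$ qubits, let $G(\sigma)$ be the Hermitian matrix with entries $G(\sigma)_{jl}:=\tr[\sigma u_ju_l]$. Its diagonal entries are $1$.

\begin{lemma}\label{gram}
For every state $\sigma$ we have $\|G(\sigma)-\id\|_1\le k^{-1/3}m$ and $\|G(\sigma)-\id\|_2^2\le k^2m$.
\end{lemma}

\begin{proof}
Let $Y$ be a Hermitian unitary with $\tr[Y(G(\sigma)-\id)]=\|G(\sigma)-\id\|_1$. Let $y$ be $Y^T$ with its diagonal set to zero. The rows of $y$ have norm at most $1$, and $\tr[Y(G(\sigma)-\id)]=\tr[\sigma h(y)]$. The first claim follows from Proposition \ref{norm}.1.

For the second claim take $y=(G(\sigma)-\id)^T$. Then $\|y\|_2^2=\tr[\sigma h(y)]\le k\sqrt m\,\|y\|_2$.
\end{proof}

Give the $m$ qubits to the sender and the space $\mathbb C^m$ to the receiver, and define
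\begin{equation}\label{state}
\varrho_d:=\frac1{m2^m}\sum_{j,l=1}^mu_ju_l\otimes|j\rangle\langle l|.
\end{equation}
This is a state. It is obtained by applying the unitary $\sum_ju_j\otimes|j\rangle\langle j|$ to the product of the maximally mixed state and the uniform superposition. Both of its marginals are maximally mixed.

\begin{lemma}\label{block}
For large $d$, the state $\varrho_d$ is $k^{-1/3}$-hidden and has property 2 of Theorem \ref{hidden} with $\tau(\Pi_z)\le3/4$.
\end{lemma}

\begin{proof}
The conditional state belonging to a nonzero $M\ge0$ is $G(M/\tr M)/m$. Lemma \ref{gram} gives the first claim.

On two copies, the operators $u_j\otimes u_j$ commute. The sender measures all of them and obtains $z\in\{\pm1\}^m$. Let $\sigma_z$ be the normalized projection onto the corresponding joint eigenspace. The receiver's conditional state is
\[
\beta_z=\frac1{m^2}\sum_{j,l,j',l'}\tr[\sigma_z(u_ju_l\otimes u_{j'}u_{l'})]\ |j,j'\rangle\langle l,l'|.
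\]
Consider the signed swap
\[
F_z:=\sum_{j,l}\omega_{jl}z_jz_l\,|l,j\rangle\langle j,l|.
\]
It is a Hermitian unitary with trace $m$. Since $u_ju_l\otimes u_lu_j=\omega_{jl}(u_j\otimes u_j)(u_l\otimes u_l)$, we have $\langle j,l|\beta_z|l,j\rangle=\omega_{jl}z_jz_l/m^2$. Thus $\tr[F_z\beta_z]=1$. So $\beta_z$ is supported on $\Pi_z:=(\id+F_z)/2$, and $\tau(\Pi_z)=\frac12(1+\frac1m)\le\frac34$.
\end{proof}

\subsection{Proof of Theorem \ref{hidden}}

It remains to lower $3/4$ to $\epsilon$. By Lemma \ref{block}, a product of equal states would not be hidden. We therefore multiply states of very different sizes.

\begin{lemma}\label{product}
Let $\rho'$ be an $\epsilon'$-hidden state of total dimension $D$, and let $\rho''$ be $\epsilon''$-hidden. Then $\rho'\otimes\rho''$ is $(\epsilon'+2D^2\epsilon'')$-hidden.
\end{lemma}

\begin{proof}
Let $\pi'$ and $\pi''$ be the maximally mixed states of $\sP'\sQ'$ and $\sP''\sQ''$, and let $M\ge0$ act on $\sP'\sP''$. Write
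\[
\rho'\otimes\rho''-\pi'\otimes\pi''=(\rho'-\pi')\otimes\pi''+\rho'\otimes(\rho''-\pi'').
\]
The first term contributes at most $\epsilon'\tau(M)$.

For the second term, expand $\rho'=\sum_{a,b}\rho'_{ab}\otimes|a\rangle\langle b|$ in an orthonormal basis of $\sQ'$. Its contribution is the trace norm of
\[
\sum_{a,b}|a\rangle\langle b|\otimes\tr_{\sP''}[(N_{ab}\otimes\id)(\rho''-\pi'')],\qquad
N_{ab}:=\tr_{\sP'}[M(\rho'_{ab}\otimes\id)].
\]
We have $\|N_{ab}\|_1\le\tr M$. Hence $N_{ab}$ is a combination, with coefficients $\pm1,\pm i$, of four positive operators of total trace at most $2\tr M$. Each summand thus has trace norm at most $2\epsilon''\tr M/\dim\sP''=2\epsilon''\tau(M)\dim\sP'$. There are $(\dim\sQ')^2$ summands.
\end{proof}

Choose $g$ with $(3/4)^g\le\epsilon$, and let
\[
\rho:=\varrho_{d_1}\otimes\cdots\otimes\varrho_{d_g}.
\]
We pick $d_1,\ldots,d_g$ one after the other. By Lemmas \ref{block} and \ref{product}, each $d_i$ can be taken so large that the new factor adds at most $\epsilon/g$ to the hiding parameter. Then $\rho$ is $\epsilon$-hidden.

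On $\rho\otimes\rho$, the sender performs the measurement of Lemma \ref{block} on each pair $\varrho_{d_i}\otimes\varrho_{d_i}$. The receiver's state is supported on the tensor product $\Pi_z$ of the $g$ projections, and $\tau(\Pi_z)\le(3/4)^g\le\epsilon$. The forward test with $T_z=\Pi_z$ accepts $\rho\otimes\rho$ with certainty. It accepts the product of the marginals with probability at most $\epsilon$.\qed

\section{Applications and Further Notes}\label{secappl}

\subsection{Super-Activation of Resources}

\begin{theorem}\label{super}
There is a resource $\res=(\rho_n)$ with $\alpha(\rho_n)\to0$ such that, for every arbitrarily varying classical-quantum wiretap channel $\ch$ as in Section \ref{defs},
\[
C_s(\ch;\res)=C_s(\ch)\qquad\text{and}\qquad C_s(\ch;\res\otimes\res)=C_s(\ch;r).
\]
The state $\rho_n$ can be chosen with total dimension at most $n$.
\end{theorem}

\begin{proof}
Let $\rho^{(i)}$ be the state of Theorem \ref{hidden} for $\epsilon=1/i$. Let $i(n)$ be the largest $i\le n$ for which $\rho^{(i)}$ has total dimension at most $n$, and put $\rho_n:=\rho^{(i(n))}$. For the finitely many $n$ without such an $i$, take the one-dimensional state.

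Then $i(n)\to\infty$, so $\alpha(\rho_n)\to0$, and $\res$ is useless by Theorem \ref{criterion}.2. The projective measurement on two copies has at most $n^2$ outcomes. Hence $\alpha(\rho_n\otimes\rho_n,n^2)\to1$, and $\res\otimes\res$ is universal by Theorem \ref{criterion}.1.
\end{proof}

\begin{example}
Let $\bA=\theta=\{0,1\}$ and $W_t(a)=|a+t\rangle\langle a+t|$, and let $V_t(a)$ be independent of $a$. In \cite[Example 5.1]{BCDN} it is shown that $C_s(\ch)=0$ and $C_s(\ch;r)\ge\frac12$. For our resource this gives
\[
C_s(\ch;\res)=0,\qquad C_s(\ch;\res\otimes\res)\ge\tfrac12.
\]
\end{example}

\begin{remark}
A single state already shows the effect at a fixed error. Let $\rho$ be the state of Theorem \ref{hidden}, and use it at all block lengths. By the proof of Theorem \ref{criterion}.2, every code that uses one copy can be replaced by a deterministic code whose error is larger by at most $\epsilon/2$. With two copies, take $T_z=\Pi_z$ in \eqref{select}. Every rate below $C_s(\ch;r)$ is then attained with vanishing leakage and with error at most $4L\epsilon+o(1)$, where $L$ depends only on the channel.
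\end{remark}

\subsection{Classical and Separable Resources}

Classical sources of vanishing visibility cannot activate each other, and they cannot activate a quantum resource of vanishing visibility.

\begin{proposition}\label{separable}
If $\rho$ is any bipartite state and $\sigma$ is separable, then $\alpha(\rho\otimes\sigma)\le\alpha(\rho)+\alpha(\sigma)$. In particular, if $\alpha(\rho_n)\to0$, $\alpha(\sigma_n)\to0$, and all $\sigma_n$ are separable, then $(\rho_n\otimes\sigma_n)$ is useless.
\end{proposition}

\begin{proof}
Take a forward test for $\rho\otimes\sigma$. If the second factor is a product state, the parties can prepare it locally, and the test becomes a forward test for $\rho$. Since $\sigma$ is a mixture of product states, replacing $\rho$ by the product of its marginals lowers the acceptance probability by at most $\alpha(\rho)$. Now the first factor can be prepared locally, so the same replacement for $\sigma$ costs at most $\alpha(\sigma)$. The last claim follows from Theorem \ref{criterion}.2.
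\end{proof}

It is emphasized in \cite{BCDN} that a fixed source helps however weak it is. Our criterion also says how fast a source may fade.

\begin{example}
Let $\rho_n$ consist of $N_n$ independent pairs $(X_i,Y_i)$ of uniform signs with $\mathbb E[X_iY_i]=c_n\in(0,1]$. This resource is universal if and only if
\[
c_n^2\min\{n,N_n\}\to\infty.
\]
If the condition holds, choose $\mu_n\le N_n$ with $\mu_n=o(n)$ and $c_n^2\mu_n\to\infty$. The sender reports $\mu_n$ of his signs, and the receiver tests whether the empirical correlation exceeds $c_n/2$. Both errors vanish by Hoeffding's inequality.

Conversely, let $Z$ be the outcome of a measurement of the sender with at most $2^n$ values. The strong data processing inequality for this source (see \cite{AG,HLPS}) gives
\[
I(Z;Y^{N_n})\le c_n^2\,I(Z;X^{N_n})\le c_n^2\min\{n,N_n\}.
\]
If the right side is bounded along a subsequence, then $\alpha(\rho_n,2^n)$ stays away from $1$ along it. Indeed, distributions at bounded relative entropy have total variation distance bounded away from $1$.
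\end{example}

\subsection{Non-Additivity for Pauli Channels}\label{secpauli}

A Pauli channel is a quantum channel that conjugates its input by a randomly chosen multi-qubit Pauli operator. We write $S_{\min}$ for the minimum output entropy. By covariance, the one-use Holevo capacity of a Pauli channel on $m$ qubits equals $m-S_{\min}$ (cf.\ \cite{FH}).

\begin{theorem}\label{pauli}
For every $\epsilon>0$ there is a Pauli channel $\mathcal N$ with
\[
S_{\min}(\mathcal N\otimes\mathcal N)\le2S_{\min}(\mathcal N)-1+\epsilon.
\]
\end{theorem}

\begin{proof}
Let $\mathcal N(\sigma):=\frac1m\sum_ju_j\sigma u_j$, with the $u_j$ from Proposition \ref{norm}. For a pure input $\sigma$, the output has the same nonzero eigenvalues as $G/m$, where $G=G(\sigma)$. Its entropy is therefore $\log m-\frac1m\tr[G\log G]$.

For $x\ge0$ and $b\ge1$ we have
\[
x\ln x\le(1+\ln b)|x-1|+(x-1)^2/b.
\]
This is clear for $x\le1$. For $x>1$ it follows from $x\ln x\le(x-1)(1+\ln x)$ and $\ln x\le\ln b+(x-1)/b$. With $b=k^3$, Lemma \ref{gram} gives
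\[
\frac1m\tr[G\ln G]\le(1+3\ln k)k^{-1/3}+k^{-1}.
\]
Hence $S_{\min}(\mathcal N)\ge\log m-o(1)$ as $d\to\infty$.

Now let $\Phi$ be the standard maximally entangled vector. Since $u_l^T=u_l$, we have $(u_j\otimes u_l)\Phi=(u_ju_l\otimes\id)\Phi$. Up to a sign, this vector depends only on the unordered pair of indices. So the entropy of the output of $\mathcal N\otimes\mathcal N$ on $\Phi$ is at most the entropy of an unordered pair of independent uniform indices, which is $2\log m-(1-1/m)$. The claim follows for large $d$.
\end{proof}

\section{Conclusion}\label{secconcl}

We have characterized the sequences of shared states that replace shared randomness on all finite arbitrarily varying classical-quantum wiretap channels without feedback, when the jammer has no access to them. The deciding property is whether the correlation can be verified with a sublinear amount of forward communication. For quantum states, this property can fail completely for one copy and hold for two. A resource that helps on no channel can thus be turned into a universal one by a second copy of itself, so the value of a quantum resource against jamming cannot be judged in isolation.

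The construction has three limits. First, the state depends on the desired accuracy. This cannot be avoided, since a state of visibility exactly zero is a product state. Second, the signs are chosen at random and the dimensions are very large, so the convergence in Theorem \ref{super} is slow. Third, the correlation is shown to be hidden only from communication in the direction of the channel. We leave open whether there are small explicit examples, and whether a state that is hidden from two-way classical communication can be revealed by a second copy.

\end{document}
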